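\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\numberwithin{equation}{section}

\title[The price of irreversibility in reinsurance]{The price of irreversibility in reinsurance: A sharp bound and a critical fixed cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much an insurance company can lose by being unable to renegotiate its reinsurance contract. The surplus follows the Cram\'er-Lundberg model, each contract carries a fixed cost, and the company minimizes expected discounted capital injections. For every claim distribution with finite mean and every initial capital, one explicit perpetual excess-of-loss treaty costs at most $1+\theta$ times as much as any continuously adjusted strategy started at the same time, where $\theta$ is the reinsurer's safety loading. The constant is optimal, already against policies with two contracts. We then study unlimited renegotiation of excess-of-loss treaties at large capital $x$, when the net premium rate is positive, and find a critical fixed cost. Below it, the relative loss from irreversibility stays bounded away from zero. Above it, the relative loss from using at most $n$ contracts is $\exp(-(c_n+o(1))x^{2^n})$, with explicit $c_n$. In the latter regime an optimal policy still renegotiates infinitely often, at doubly exponentially growing surplus levels. None of these effects is present in the diffusion approximation.
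\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 91G05, 93E20, 60G40, 60G51.

\section{Introduction}

An insurer cannot rewrite its reinsurance treaty each time its surplus moves. Most of the theory of dynamic reinsurance nevertheless lets it do so, continuously and free of charge; see \cite{HippVogt}, \cite{Schmidli} and, for the minimization of capital injections, \cite{ES09}, \cite{ES11}. A smaller literature takes frictions into account. Yearly revisions are studied numerically in \cite{DicksonWaters}, fixed costs appear in \cite{EgamiYoung} and \cite{BrachettaCeci}, and in \cite{YanParkWong} and \cite{LiangLuo} cover can be bought but never cancelled.

Our starting point is the model of Federico, Ferrari and Torrente \cite{FFT}, in which the company signs a single perpetual contract, at a time of its choice and for a fixed cost $K$. They solve this problem in the diffusion approximation, and they motivate the restriction to one contract by the expense of renegotiating. Two questions follow. How much does this restriction cost? And does a high fixed cost really make one contract optimal? In the diffusion model both have trivial answers. There the best freely adjustable retention is constant \cite{ES09}, so a second contract is useless even when it is free. In the Cram\'er-Lundberg model itself, the best retention depends on the surplus and is in general available only numerically \cite{ES11}. To our knowledge, neither question has been answered for that model.

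Our first result (Theorem \ref{th:price}) answers the first question. Let $U_n(x)$ be the minimal expected discounted capital injections with initial capital $x$ and at most $n$ contracts. Let $U_{\rm dyn}(x)$ be the value when $K$ is paid once and arbitrary treaties can afterwards be exchanged freely. If $\theta$ is the reinsurer's safety loading, then
\[
U_{\rm dyn}(x)\le U_1(x)\le(1+\theta)\,U_{\rm dyn}(x),\qquad\text{and}\qquad \sup\frac{U_1(x)}{U_2(x)}=1+\theta .
\]
The supremum is over portfolios and initial capitals, with all other parameters fixed. Thus \emph{the worst-case price of irreversibility is exactly the reinsurer's loading}. Claims need only have a finite mean. The bound is achieved by an explicit excess-of-loss retention $d^*$, and we also prove that $U_1(x+d^*)\le U_{\rm dyn}(x)$. In words, all future flexibility is worth at most the capital needed to pay one full retention. The bound $1+\theta$ extends to every premium rule whose marginal loading is at most $\theta$.

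Our second result (Theorems \ref{th:value} and \ref{th:policy}) answers the second question, for excess-of-loss treaties and large capital. We assume that the treaty $d^*$ cedes some risk and leaves a positive net premium rate. There is then a critical cost $K_c\in(0,d^*]$. For $K<K_c$, the ratio $U_1(x)/U_\infty(x)$ stays bounded away from one as $x\to\infty$. For $K>K_c$,
\[
\log\Big(\frac{U_n(x)}{U_\infty(x)}-1\Big)\sim-S\,A^{2^n-1}x^{2^n},\qquad n=1,2,\dots,
\]
with explicit constants $S,A>0$. One contract is therefore extremely close to optimal, but it is not optimal, however large $K$ is. An optimal policy renegotiates at deterministic surplus levels with $x_{k+1}\sim Ax_k^2$. If the reinsured business is profitable, it signs $\log_2\log t+O(1)$ contracts by time $t$.

Some ingredients are classical. The retention $d^*$ maximizes a discounted adjustment coefficient, a criterion studied without discounting by Waters \cite{Waters}. Exponential sub- and supersolutions have been used to bound controlled ruin probabilities in \cite{GGS}, in Chapter 4 of \cite{Schmidli}, and in \cite{LLY}. Those results identify the decay rate, or the order of the error in a diffusion limit, with constants that depend on the claim distribution. Our bound does not depend on it. It uses the convexity of the capital injection criterion, and the estimate behind it is false for the ruin probability (Section \ref{sec:ruin}). The second result rests on the fact that the constant in the Cram\'er-Lundberg approximation is never stationary at $d^*$. A company with capital $x$ therefore chooses a retention at distance of order $1/x$ from $d^*$. This lowers the adjustment coefficient by order $1/x^2$, a loss which becomes worth repairing when the capital is of order $x^2$.

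Section \ref{sec:setting} sets up the model and Section \ref{sec:sol} contains the results. Examples are given in Section \ref{sec:examples}. The longer proofs are deferred to the Appendix.

\section{Problem Formulation}\label{sec:setting}

Claims arrive at the jump times $(T_i)$ of a Poisson process with rate $\lambda>0$. Their sizes $(Z_i)$ are independent of the arrival times and are i.i.d.\ copies of a random variable $Z>0$ with mean $\mu<\infty$. We use the augmented filtration generated by the claims. The safety loadings of the insurer and of the reinsurer are $\eta$ and $\theta$, with $0<\eta<\theta$. We write
\[
\kappa:=1+\theta,\qquad \delta:=(\theta-\eta)\lambda\mu>0 .
\]
A \emph{treaty} is a Borel function $r$ with $0\le r(z)\le z$, giving the retained part of a claim $z$. Under the expected value principle, the net premium rate is
\begin{equation}\label{premium}
c_r:=(1+\eta)\lambda\mu-\kappa\lambda\E[Z-r(Z)]=\kappa\lambda\E[r(Z)]-\delta .
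\end{equation}
The excess-of-loss treaty $r(z)=z\wedge d$ is identified with its retention $d\in[0,\infty]$, so that $d=\infty$ means no reinsurance. We set $m_d:=\lambda\E[Z\wedge d]$, and thus $c_d=\kappa m_d-\delta$.

Suppose that the company uses a predictable family of treaties $(r_t)$ and has paid the fixed cost $K\ge0$ a total of $N_t$ times by time $t$. With initial capital $x\in\R$, let
\[
Y_t:=x+\int_0^tc_{r_s}ds-\sum_{T_i\le t}r_{T_i}(Z_i)-KN_t,\qquad I_t:=\sup_{0\le s\le t}[-Y_s]^+,\qquad X_t:=Y_t+I_t .
\]
Here $I$ is the cumulative capital injection, with $I_{0-}=0$, and $X$ is the surplus. Given a discount rate $\rho>0$, the \emph{cost} of the policy is
\begin{equation}\label{cost}
\E\Big[\int_{[0,\infty)}e^{-\rho t}dI_t\Big]=\rho\int_0^\infty e^{-\rho t}\,\E[I_t]\,dt .
\end{equation}

We compare two kinds of policies.
\begin{itemize}
\item A \emph{policy with at most $n$ contracts}, $n\in\{1,2,\dots,\infty\}$, consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity, with $\tau_k=\infty$ for $k>n$, and of $\mathcal F_{\tau_k}$-measurable retentions $d_k\in[0,\infty]$. There is no reinsurance on $[0,\tau_1]$, retention $d_k$ applies on $(\tau_k,\tau_{k+1}]$, and $K$ is paid at each finite $\tau_k$. The infimum of the cost is $U_n(x)$.
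\item A \emph{dynamic policy} has no reinsurance up to a stopping time $\tau$, pays $K$ at $\tau$ only, and uses any predictable family of treaties after $\tau$. The infimum of the cost is $U_{\rm dyn}(x)$.
\end{itemize}
Clearly $U_{\rm dyn}\le U_\infty\le\dots\le U_2\le U_1$. Terms containing a factor $e^{-\rho\tau}$ are set to zero on $\{\tau=\infty\}$.

\begin{remark}
The function $U_1$ is the value of the problem of \cite{FFT} before the diffusion approximation is made. It does not change if arbitrary treaties are allowed. Indeed, if $\E[Z\wedge d]=\E[r(Z)]$, then $Z\wedge d$ is smaller than $r(Z)$ in convex order \cite{Ohlin}, and $I_t$ is a convex function of the retained claims.
\end{remark}

\section{Solution to the problem}\label{sec:sol}

We first compare $U_1$ with $U_{\rm dyn}$ (Section \ref{sec:price}). We then write the renegotiation problem in terms of optimal stopping (Section \ref{sec:reform}), locate the optimal retentions and barriers (Section \ref{sec:levels}), and deduce the value of renegotiation (Section \ref{sec:value}).

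\subsection{The price of irreversibility}\label{sec:price}

For a treaty $r$, define
\[
\cL_r\varphi(x):=c_r\varphi'(x)+\lambda\E[\varphi(x-r(Z))-\varphi(x)],\qquad \Lambda_r(s):=\lambda\E[e^{sr(Z)}-1]-sc_r,
\]
so that $\cL_r$ multiplies $e^{-sx}$ by $\Lambda_r(s)$. For a finite retention $d$,
\begin{equation}\label{Lambda}
\Lambda_d(s)=s\Big(\delta+\lambda\int_0^d\P(Z>z)(e^{sz}-\kappa)\,dz\Big).
\end{equation}
Let $R$ be the positive solution to
\begin{equation}\label{R}
R\Big(\delta-\lambda\int_0^\infty\P(Z>z)(\kappa-e^{Rz})^+dz\Big)=\rho,\qquad\text{and set}\qquad d^*:=\frac{\log(1+\theta)}{R}.
\end{equation}
The solution exists and is unique, because the bracket is continuous and nondecreasing in $R$, with limits $-\eta\lambda\mu$ at zero and $\delta$ at infinity. By \eqref{Lambda}, $\Lambda_{d^*}(R)=\rho$ and
\begin{equation}\label{excess}
\Lambda_d(R)-\rho=R\lambda\int_{d^*}^d\P(Z>z)(e^{Rz}-\kappa)\,dz\ge0 .
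\end{equation}

Let $G_d(x)$ be the cost of keeping retention $d$ forever, with no fixed cost. Let $u_d(x)$ be the expected discount factor at the first time the corresponding process $Y$ is negative, so that $u_d=1$ on $(-\infty,0)$. The amount injected by time $t$ is the length of the set of initial capitals above $x$ that are ruined by time $t$. Hence
\begin{equation}\label{Gu}
G_d(x)=\int_x^\infty u_d(y)\,dy .
\end{equation}
Finally, set
\[
g(x):=\int_x^\infty(1\wedge e^{-Ry})\,dy=\begin{cases}e^{-Rx}/R,&x\ge0,\\ 1/R-x,&x<0,\end{cases}\qquad\quad v(x):=g(x+d^*).
\]

\begin{proposition}\label{prop:sandwich}
For every $x\in\R$, every predictable family of treaties has cost at least $v(x)$, and $G_{d^*}(x)\le g(x)\le\kappa v(x)$.
\end{proposition}

\begin{proof}
Fixed costs can only increase $I$, so we ignore them. The function $v$ is convex and $C^1$, with $-1\le v'<0$, and it equals $e^{-Rx}/(\kappa R)$ on $[-d^*,\infty)$. Thus
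\begin{equation}\label{foc}
v'(x-d^*)=\kappa v'(x),\qquad x\ge0 .
\end{equation}
By \eqref{premium},
\[
\cL_rv(x)=-\delta v'(x)+\lambda\E\big[v(x-r(Z))+\kappa r(Z)v'(x)-v(x)\big].
\]
For $x\ge0$, the convex function $y\mapsto v(x-y)+\kappa yv'(x)$ is stationary at $d^*$ by \eqref{foc}. Its minimum over $[0,z]$ is therefore attained at $z\wedge d^*$, and
\[
\cL_rv(x)\ge\cL_{d^*}v(x)=\Lambda_{d^*}(R)v(x)=\rho v(x),\qquad x\ge0,
\]
for every treaty $r$. An injection lowers $v$ by at most its own amount. The change of variable formula then shows that $e^{-\rho t}v(X_t)+\int_{[0,t]}e^{-\rho s}dI_s$ is a submartingale whose initial value is at least $v(x)$. Integrability holds because $v$ is Lipschitz and $\mu<\infty$. Since $v$ is bounded on $[0,\infty)$, letting $t\to\infty$ proves the first claim.

Under retention $d^*$, the process $e^{-\rho t-RY_t}$ is a martingale. This gives $u_{d^*}(y)\le1\wedge e^{-Ry}$, and so $G_{d^*}\le g$ by \eqref{Gu}. Finally, $-g'\le Rg$ on $\R$, whence $g(x)\le e^{Rd^*}g(x+d^*)=\kappa v(x)$.
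\end{proof}

\begin{theorem}\label{th:price}
\begin{enumerate}[(i)]
\item[]
\item For every claim distribution with finite mean, every $K\ge0$ and every $x\ge0$,
\[
U_1(x)\le(1+\theta)\,U_{\rm dyn}(x)\qquad\text{and}\qquad U_1(x+d^*)\le U_{\rm dyn}(x).
\]
More precisely, both inequalities hold between the costs of any dynamic policy starting at $\tau$ and of the single contract $d^*$ signed at the same $\tau$.
\item Fix any $0<\eta<\theta$, $\rho>0$ and $K\ge0$. The supremum of $U_1(x)/U_2(x)$ over $\lambda$, the law of $Z$ and $x\ge0$ equals $1+\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $X^x$ and $I^x$ be the surplus and the injections without reinsurance. Apply Proposition \ref{prop:sandwich} from time $\tau$ on. The dynamic policy costs at least
\[
\E\Big[\int_{[0,\tau]}e^{-\rho t}dI^x_t+e^{-\rho\tau}v(X^x_\tau-K)\Big],
\]
while the single contract, with initial capital $x'$, costs at most
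\[
\E\Big[\int_{[0,\tau]}e^{-\rho t}dI^{x'}_t+e^{-\rho\tau}g(X^{x'}_\tau-K)\Big].
\]
For $x'=x$, the first inequality follows from $g\le\kappa v$. For $x'=x+d^*$, the process $D:=I^x-I^{x'}=I^x\wedge d^*$ is nondecreasing, and $X^{x'}=X^x+d^*-D$. Hence $g(X^{x'}_\tau-K)\le v(X^x_\tau-K)+D_\tau$. The second inequality follows because $e^{-\rho\tau}D_\tau\le\int_{[0,\tau]}e^{-\rho t}dD_t$.

(ii) By (i), the supremum is at most $\kappa$. For the converse, take $Z\equiv M$ and $\lambda=\ell/M$, so that $\delta=(\theta-\eta)\ell$. Fix $t_0>0$ with $\kappa(1+\rho t_0)e^{-\rho t_0}\le1$. Let $x:=\delta t_0$, with $\ell$ so large that $x>2K$.

Consider the following policy with two contracts. Sign $d=0$ at once. The surplus then falls to $K$ at time $t_0-2K/\delta$. At that time sign $d=\delta/(\kappa\lambda)<M$, for which $c_d=0$. From then on the surplus stays at zero and injections occur at mean rate $\delta/\kappa$. Therefore
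\begin{equation}\label{U2}
U_2(x)\le\frac{\delta}{\kappa\rho}\,e^{-\rho t_0+2\rho K/\delta}.
\end{equation}

Now take any policy with one contract. Up to the first claim it is deterministic. Let $X^0$ and $I^0$ be its paths in the absence of claims, and let $b_t$ be the amount retained if the first claim occurs at time $t$. The function $b$ is nonincreasing, so $H_t:=\lambda\int_0^tb_sds$ is concave. Moreover,
\[
I^0_t\ge\delta(t-t_0)-\kappa H_t,\qquad X^0_t\le x+\kappa\ell t .
\]
Put $q:=\rho+\lambda$. Counting only the injections up to and including the first claim, the cost is at least
\begin{multline*}
\int_{[0,\infty)}e^{-qt}dI^0_t+\lambda\int_0^\infty e^{-qt}(b_t-X_t^0)\,dt\\
\ge q\int_{t_0}^\infty e^{-qt}\big(\delta(t-t_0)-\kappa H_t\big)dt+q\int_0^\infty e^{-qt}H_t\,dt-\lambda\Big(\frac x\rho+\frac{\kappa\ell}{\rho^2}\Big).
\end{multline*}
The ratio $H_t/t$ is nonincreasing, and the probability density $q^2te^{-qt}$ gives mass $(1+qt_0)e^{-qt_0}\le1/\kappa$ to $[t_0,\infty)$. It follows that $\kappa\int_{t_0}^\infty e^{-qt}H_tdt\le\int_0^\infty e^{-qt}H_tdt$. Hence
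\[
U_1(x)\ge\frac\delta q\,e^{-qt_0}-\lambda\Big(\frac x\rho+\frac{\kappa\ell}{\rho^2}\Big),
\]
and the right-hand side tends to $(\delta/\rho)e^{-\rho t_0}$ as $M\to\infty$. By \eqref{U2}, the supremum is at least $\kappa e^{-2\rho K/\delta}$. It remains to let $\ell\to\infty$.
\end{proof}

The lower bound for $U_1$ in this proof uses only that the retention never increases. Hence the worst case is still $1+\theta$ under the weaker form of irreversibility in which cover may be added at any time but never cancelled.

The upper bound does not depend on the expected value principle.

\begin{corollary}\label{cor:premium}
Replace \eqref{premium} by any bounded measurable rule $r\mapsto c_r$ such that $c_0<0$ and
\begin{equation}\label{marginal}
c_r-c_{r\wedge d}\le(1+\theta)\lambda\E[(r(Z)-d)^+]\qquad\text{for all treaties $r$ and all } d\ge0 .
\end{equation}
Allow the single contract to be any treaty. Then $U_1\le(1+\theta)U_{\rm dyn}$.
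\end{corollary}

\begin{proof}
Let $R:=\sup\{s>0:\Lambda_r(s)\le\rho\text{ for some }r\}$. The treaty $r=0$ shows that $R>0$. By \eqref{marginal} with $d=0$, we have $\Lambda_r(s)\ge s|c_0|-\lambda\kappa\log\kappa$, so $R<\infty$. By continuity in $s$, $\Lambda_r(R)\ge\rho$ for every bounded $r$. Define $d^*$, $g$ and $v$ from this $R$. Convexity of $v$, \eqref{foc} and \eqref{marginal} give
\[
\cL_rv\ge\cL_{r\wedge d^*}v=\Lambda_{r\wedge d^*}(R)v\ge\rho v\qquad\text{on }[0,\infty).
\]
So $v$ remains a lower bound. A treaty with $\Lambda_r(s)\le\rho$ costs at most $\int_x^\infty(1\wedge e^{-sy})dy$, which tends to $g(x)$ uniformly as $s\to R$. We conclude as in Theorem \ref{th:price}(i).
\end{proof}

For instance, \eqref{marginal} holds for the distortion premium $\lambda\int_0^\infty h(\P(Z-r(Z)>t))dt$ whenever $h(0)=0$ and $h$ is nondecreasing and $(1+\theta)$-Lipschitz. From now on we return to \eqref{premium}.

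\subsection{Reformulation of the renegotiation problem}\label{sec:reform}

Let $V_n(x,d)$ be the value when retention $d$ is in force and at most $n$ further contracts may be signed. Thus $V_0(x,d)=G_d(x)$ and $U_n(x)=V_n(x,\infty)$. Comparing paths in \eqref{cost} under the same policy shows that $V_n(\cdot,d)$ is nonincreasing and $1$-Lipschitz, with slope $-1$ on $(-\infty,0]$, and that
\begin{equation}\label{cont}
|V_n(x,d)-V_n(x,d')|\le(1+\kappa)|m_d-m_{d'}|/\rho .
\end{equation}
We may therefore define the value just after a fixed cost has been paid,
\begin{equation}\label{W}
W_n(y):=\min_{d\in[0,\infty]}V_{n-1}(y,d),\qquad 1\le n\le\infty,
\end{equation}
with the conventions $\infty-1=\infty$ and $W_0:=+\infty$. By Proposition \ref{prop:sandwich}, $v\le V_n(\cdot,d)\le G_d$, and $v\le W_n\le G_{d^*}$ for $n\ge1$.

In the rest of this subsection, $X$ and $I$ refer to a constant retention $d$. For $n\ge1$ and $x\ge0$, the dynamic programming principle reads
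\[
V_n(x,d)=G_d(x)-\sup_\tau\E\big[e^{-\rho\tau}\big(G_d(X_\tau)-W_n(X_\tau-K)\big)\big].
\]
This is a discounted stopping problem for a Feller process with a bounded continuous reward. By the general theory (Chapter I of \cite{PS}), the entry time $\tau^*$ into the closed set
\[
\mathcal R_n(d):=\{x\ge0:\ V_n(x,d)=W_n(x-K)\}
\]
is optimal, and for every stopping time $\sigma\le\tau^*$,
\begin{equation}\label{mart}
V_n(x,d)=\E\Big[\int_{[0,\sigma]}e^{-\rho t}dI_t+e^{-\rho\sigma}V_n(X_\sigma,d)\Big].
\end{equation}
This also holds for $n=0$, where $\mathcal R_0(d)=\emptyset$. We set $a_n(d):=\inf\mathcal R_n(d)\in[0,\infty]$.

Suppose that $c_d>0$ and $0\le x\le a<\infty$. Let $p_d(x,a)$ be the expected discount factor at the first time $X$ reaches $a$ from $x$. Since $X$ has no upward jumps, waiting for that time gives, for $n\ge1$,
\begin{equation}\label{barrier}
V_n(x,d)\le G_d(x)-p_d(x,a)\big(G_d(a)-W_n(a-K)\big),\quad\text{with equality if }a=a_n(d).
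\end{equation}
If $a_n(d)=\infty$, then $V_n(\cdot,d)=G_d$. As $G_d$ is nonincreasing, we obtain in all cases
\begin{equation}\label{lower}
V_n(x,d)\ge G_d(x)-G_d(a)\qquad\text{whenever }0\le x\le a\le a_n(d).
\end{equation}

\subsection{Optimal retention and optimal timing}\label{sec:levels}

The following assumption is in force for the rest of Section \ref{sec:sol} and in the Appendix.

\begin{assumption}\label{ass}
One has $\nu:=\lambda\P(Z>d^*)>0$ and $c_{d^*}>0$.
\end{assumption}

Fix a compact interval $\cN\subset(0,\infty)$, with $d^*$ in its interior, on which $c_d$ and $\P(Z>d)$ are bounded below by positive constants. For $d\in\cN$, the function $\Lambda_d$ is strictly convex, and $\Lambda_d(s)=\rho$ has two roots $-\Phi_d<0<R_d$. They are continuous in $d$, and $R_{d^*}=R$. Put
\[
\omega_d:=R-R_d,\qquad C_d:=\frac{\rho}{R_d\,\Lambda_d'(R_d)}\Big(\frac1{R_d}+\frac1{\Phi_d}\Big).
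\]
By \eqref{excess}, $\omega_d\ge0$. We abbreviate
\[
C:=C_{d^*},\quad \Phi:=\Phi_{d^*},\quad S:=R+\Phi,\quad \Lambda_+:=\Lambda_{d^*}'(R)>0,\quad \Lambda_-:=-\Lambda_{d^*}'(-\Phi)>0,
\]
and we define
\begin{equation}\label{constants}
\beta:=\frac1R\Big(d^*-\frac{\Lambda_+}{\Lambda_-}\,\frac{1-e^{-Sd^*}}{S}\Big),\qquad \gamma:=\frac{\kappa\nu R^2}{2\Lambda_+},\qquad A:=\frac{RK}{\gamma\beta^2}.
\end{equation}

\begin{proposition}\label{prop:CL}
\begin{enumerate}[(a)]
\item[]
\item There are $B,\varepsilon_0>0$ such that, for all $d\in\cN$ and $0\le x\le a<\infty$,
\begin{gather}
|e^{R_dx}u_d(x)-R_dC_d|+|e^{R_dx}G_d(x)-C_d|\le Be^{-\varepsilon_0x},\label{CL}\\
e^{-\Phi_d(a-x)}\le p_d(x,a)\le Be^{-\Phi_d(a-x)}.\label{p}
\end{gather}
\item The ratio $\omega_d/(d-d^*)^2$ lies between two positive constants on $\cN\setminus\{d^*\}$, and it tends to $\gamma$ as $d\downarrow d^*$.
\item One has $\beta>0$, and $\log(C_d/C)\sim-2\gamma\beta(d-d^*)$ as $d\downarrow d^*$. Moreover, $C_d\ge C$ for $d\le d^*$ close to $d^*$.
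\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

Raising the retention above $d^*$ thus always improves the constant $C_d$ to first order, while it worsens the exponent only to second order.

Write $W^K_\infty$ when the dependence on the fixed cost matters. The \emph{critical fixed cost} is
\begin{equation}\label{Kc}
K_c:=\inf\big\{K\ge0:\ G_{d^*}(x)\le W^K_\infty(x-K)\ \text{ for all }x\ge0\big\}.
\end{equation}
It is the cost above which a company holding the treaty $d^*$ never wishes to change it. Since $W_\infty(x-d^*)\ge v(x-d^*)=g(x)\ge G_{d^*}(x)$, we have $K_c\le d^*$.

\begin{proposition}\label{prop:key}
Fix $1\le n\le\infty$, and suppose that $n=1$ or $K>K_c$. Let $\hat d_n(y)$ be any minimizer in \eqref{W}.
\begin{enumerate}[(a)]
\item As $y\to\infty$, one has $y(\hat d_n(y)-d^*)\to\beta$ and $W_n(y)\sim Ce^{-Ry}$.
\item For all large $x$ it is optimal to sign at once; that is, $U_n(x)=W_n(x-K)$.
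\item If $K>K_c$, then $\omega_d\,a_n(d)\to RK$ as $d\downarrow d^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

Combining (a) and (c) with Proposition \ref{prop:CL}(b), we find for $K>K_c$ and $y\to\infty$ that
\begin{equation}\label{square}
\omega_{\hat d_n(y)}\sim\frac{RK}{Ay^2}\quad(1\le n\le\infty),\qquad a_{n-1}(\hat d_n(y))\sim Ay^2\quad(2\le n\le\infty).
\end{equation}

\subsection{The value of renegotiation}\label{sec:value}

\begin{theorem}\label{th:value}
Under Assumption \ref{ass}, $0<K_c\le d^*$, and the following hold.
\begin{enumerate}[(i)]
\item If $K<K_c$, then $\displaystyle\liminf_{x\to\infty}U_1(x)/U_\infty(x)>1$.
\item If $K>K_c$, then for each finite $n\ge1$ one has $U_n(x)>U_\infty(x)$ for large $x$, and
\[
\lim_{x\to\infty}\ x^{-2^n}\log\Big(\frac{U_n(x)}{U_\infty(x)}-1\Big)=-S\,A^{2^n-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
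By Proposition \ref{prop:key}(a) and $\beta>0$, there is $y\ge0$ with $W_1(y)<G_{d^*}(y)$. The function $W_1$ does not depend on $K$, and $W^K_\infty(y-K)\le W_1(y)+K$. Hence $K_c>0$.

(i) There is $\bar x\ge0$ with $\varepsilon:=G_{d^*}(\bar x)-W_\infty(\bar x-K)>0$. Let $y:=x-K>\bar x$. Sign $d^*$ at once and wait until $Y$ falls below $\bar x$. At that time $X\in[\bar x-d^*,\bar x]$. Renegotiate as soon as $X$ equals $\bar x$. By \eqref{p},
\[
U_\infty(x)\le G_{d^*}(y)-\varepsilon e^{-\Phi d^*}u_{d^*}(y-\bar x)=Ce^{-Ry}\big(1-\varepsilon Re^{R\bar x-\Phi d^*}+o(1)\big).
\]
On the other hand, $U_1(x)\sim Ce^{-Ry}$ by Proposition \ref{prop:key}.

(ii) Let $\Delta_n:=W_n-W_\infty$. By Proposition \ref{prop:key}(a) and (b), it suffices to show that $\Delta_n(y)>0$ for large $y$ and that
\begin{equation}\label{Delta}
\log\Delta_n(y)\sim-SA^{2^n-1}y^{2^n}.
\end{equation}
Put $d:=\hat d_\infty(y)$ and $a:=a_\infty(d)$. By \eqref{barrier}, \eqref{CL}, \eqref{p} and \eqref{square},
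\[
\Delta_1(y)\le G_d(y)-V_\infty(y,d)\le p_d(y,a)G_d(a)=e^{-(S+o(1))Ay^2}.
\]
For the opposite bound, fix $\varepsilon>0$ and take $d':=\hat d_1(y)$ and $a':=(1+\varepsilon)Ay^2$. Then $\omega_{d'}a'\to(1+\varepsilon)RK$, so that $W_\infty(a'-K)/G_{d'}(a')\to e^{-\varepsilon RK}<1$. By \eqref{barrier},
\[
\Delta_1(y)\ge p_{d'}(y,a')\big(G_{d'}(a')-W_\infty(a'-K)\big)=e^{-(S+o(1))(1+\varepsilon)Ay^2}.
\]
This proves \eqref{Delta} for $n=1$.

Next, put $d'':=\hat d_{n+1}(y)$ and $a'':=a_n(d'')$. Use the optimal retention and barrier of each of the problems $W_{n+1}(y)$ and $W_\infty(y)$ in the other one. Then \eqref{barrier} gives
\[
p_{d''}(y,a'')\,\Delta_n(a''-K)\le\Delta_{n+1}(y)\le p_d(y,a)\,\Delta_n(a-K).
\]
Here $a\sim a''\sim Ay^2$, and both discount factors have logarithm $O(y^2)$. Thus \eqref{Delta} follows by induction.
\end{proof}

\begin{theorem}\label{th:policy}
Let Assumption \ref{ass} hold and let $K>K_c$. For all large $x$ there are deterministic levels $x=x_1<x_2<\cdots$ and retentions $d_k>d^*$ such that the following policy is optimal for $U_\infty(x)$: sign $d_k$ at the first time $\tau_k$ at which the surplus reaches $x_k$. Every $\tau_k$ is a.s.\ finite, and
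\[
\frac{x_{k+1}}{x_k^2}\to A,\qquad x_k(d_k-d^*)\to\beta .
\]
If in addition the net profit condition $c_{d^*}>m_{d^*}$ holds, then the number of contracts signed by time $t$ satisfies
\[
N_t=\log_2\log t+O(1)\qquad\text{a.s., as }t\to\infty .
\]
\end{theorem}

\begin{proof}
Define $d_k:=\hat d_\infty(x_k-K)$ and $x_{k+1}:=a_\infty(d_k)$. If $x$ is large, Proposition \ref{prop:key} and \eqref{square} show inductively that $d_k\in\cN$, $d_k>d^*$ and $2x_k\le x_{k+1}<\infty$. They also give the two limits.

Since $c_{d_k}>0$, a long enough period without claims takes the surplus to $x_{k+1}$. So all $\tau_k$ are finite. The surplus grows at rate at most $c_\infty$, whence $\tau_{k+1}-\tau_k\ge x_{k+1}/(2c_\infty)$ and $\tau_k\to\infty$. Proposition \ref{prop:key}(b) and repeated use of \eqref{mart} yield
\[
U_\infty(x)=\E\Big[\int_{[0,\tau_k]}e^{-\rho t}dI_t+e^{-\rho\tau_k}W_\infty(x_k-K)\Big],\qquad k\ge1 .
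\]
Dropping the last term and letting $k\to\infty$ proves optimality.

The sequence $y_k:=\log(Ax_k)$ tends to infinity and satisfies $y_{k+1}=2y_k+o(1)$. Hence $2^{-k}\log x_k$ converges to a positive limit. Under the net profit condition, the mean drift $c_{d_k}-m_{d_k}=\theta m_{d_k}-\delta$ is at least $c_{d^*}-m_{d^*}>0$. Comparison with the unreflected process gives $\E[\tau_{k+1}-\tau_k]\le x_{k+1}/(c_{d^*}-m_{d^*})$. By Markov's inequality and the Borel-Cantelli lemma, $\tau_{k+1}-\tau_k\le x_{k+1}^2$ for all large $k$, a.s. Therefore $x_k/(2c_\infty)\le\tau_k\le2x_k^2$ for large $k$, and $\log_2\log\tau_k=k+O(1)$.
\end{proof}

\begin{remark}
The explicit condition $K>d^*$ suffices for Theorem \ref{th:value}(ii) and Theorem \ref{th:policy}. Unlike Theorem \ref{th:price}, these two theorems concern renegotiation among excess-of-loss treaties only. We make no claim about the boundary case $K=K_c$.
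\end{remark}

\section{Examples and Illustrations}\label{sec:examples}

\subsection{The size of the critical retention}

Equation \eqref{R} implies $R\ge\rho/\delta$. Hence, for every claim distribution,
\begin{equation}\label{dbound}
d^*\le\frac{(\theta-\eta)\lambda\mu\,\log(1+\theta)}{\rho}.
\end{equation}
Take the benchmark values of \cite{FFT}: $\theta=0.5$, $\eta=0.3$, $\lambda=0.05$, $\mu=10$, $\rho=0.04$ and $K=10$. Then $d^*<1.02$. By Theorem \ref{th:price}, the right to adjust the treaty freely forever is worth at most about one tenth of the cost of signing it, whatever the shape of the claim distribution.

Under the usual diffusion scaling, $(\lambda,Z,\eta,\theta)$ is replaced by $(j\lambda,Z/\sqrt j,\eta/\sqrt j,\theta/\sqrt j)$, which leaves $\delta$ unchanged. Then $U_1/U_{\rm dyn}\le1+\theta/\sqrt j$, uniformly in $x$ and $K$, and $d^*=O(1/\sqrt j)$ by \eqref{dbound}. This explains why neither the price of irreversibility nor the critical cost is visible in the limit.

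\subsection{Exponential and Pareto claims}

For unbounded claims, the first part of Assumption \ref{ass} is automatic. Since $Rc_{d^*}=\lambda\E[e^{RZ}\wedge\kappa-1]-\rho$, and $R$ stays away from zero as $\rho\downarrow0$, the second part holds for all small $\rho$. It fails when $\rho\ge\lambda\theta$, as in the benchmark above.

For Pareto claims with lower endpoint $\zeta$, one finds
\[
R=\frac{\rho+\lambda(\kappa\log\kappa-\theta)}{\delta},\qquad c_{d^*}=\frac{\lambda\theta-\rho}{R},\qquad\nu=\lambda,
\]
provided that this value of $R$ satisfies $R\zeta\ge\log\kappa$. In that case Assumption \ref{ass} reduces to $\rho<\lambda\theta$.

\subsection{Comparison with the ruin probability}\label{sec:ruin}

Proposition \ref{prop:sandwich} has no counterpart for the ruin probability. Let claims of size $1$ arrive at rate $1-p$ and claims of size $M$ at rate $p/M$, where $0<p<\eta/\theta$, and start with no capital. Under a constant treaty $r$, the ruin probability is either $1$ or $\lambda\E[r(Z)]/c_r$, and so it is at least $1/(1+\eta)$.

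Now stay uninsured until time $T$, and then switch to retention $1$. The drift remains positive, because $p\theta<\eta$. As first $M\to\infty$ and then $T\to\infty$, the ruin probability tends to $(1-p)/(1+\eta)$. The ratio $1/(1-p)$ is not bounded by any function of $\theta$, since $\eta$ may be close to $\theta$. The ruin probability ignores the size of the deficit, so it rewards retaining rare large claims for a while. Capital injections charge those claims at their mean, which limits the gain to the loading.

\section*{Appendix. Proof of Proposition \ref{prop:CL}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}
{\bf Step 1.} We prove \eqref{CL}. Let $d\in\cN$ and $Z_d:=Z\wedge d$. We use the Gerber-Shiu renewal equation \cite{GerberShiu}, \cite{Kyprianou}:
\[
u_d(x)=\int_0^dk_d(z)u_d(x-z)\,dz\quad(x\ge0),\qquad k_d(z):=\frac{\lambda}{c_d}\E\big[e^{-\Phi_d(Z_d-z)};\,Z_d>z\big].
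\]
In particular, $u_d$ is continuous on $[0,\infty)$. Direct integration gives
\begin{equation}\label{khat}
\int_0^de^{sz}k_d(z)\,dz=1+\frac{\Lambda_d(s)-\rho}{c_d(s+\Phi_d)} .
\end{equation}
So $f_d(z):=e^{R_dz}k_d(z)$ is a probability density on $(0,d)$. It is bounded below there by a constant $f_0>0$ independent of $d\in\cN$. The function $w(x):=e^{R_dx}u_d(x)$ takes values in $[0,1]$, by Lundberg's inequality, and satisfies $w=f_d*w$ on $[0,\infty)$.

Let $J_j:=[(j-1)d,jd)$ for $j\ge0$. Start a random walk at $x\ge jd$, with downward steps of density $f_d$, and let $\xi\in J_j$ be its first position below $jd$. Then $w(x)=\E[w(\xi)]$. Put $q:=f_0d/2\le1/2$. From the lower half of $J_{j+1}$, one step has density at least $f_0$ on the upper half of $J_j$. From the upper half of $J_{j+1}$, one step reaches its lower half with probability at least $q$. Hence the laws of $\xi$, for $x\in J_{j+1}$, share a common component of mass $q^2$. The oscillation of $w$ on $J_{j+1}$ is therefore at most $1-q^2$ times its oscillation on $J_j$. Since all later values of $w$ are averages of its values on $J_j$, the function $w$ converges exponentially fast, uniformly in $d\in\cN$.

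By the key renewal theorem and \eqref{khat}, the limit is
\[
\frac{1-\int_0^dk_d(z)dz}{R_d\int_0^dzf_d(z)dz}=\frac{\rho}{c_d\Phi_d}\cdot\frac{c_d(R_d+\Phi_d)}{R_d\Lambda_d'(R_d)}=R_dC_d .
\]
The estimate for $G_d$ follows from \eqref{Gu}.

\medskip\noindent
{\bf Step 2.} We prove \eqref{p}. The lower bound is the expected discount factor at the time the unreflected process $Y\le X$ reaches $a$. For the upper bound, note that an injection raises $e^{\Phi_dx}$ by at most $\Phi_d$ times its amount, and lowers $G_d$ by exactly its amount. So $e^{-\rho t}h(X_t)$ is a supermartingale for $h(x):=e^{\Phi_dx}+\Phi_dG_d(x)$. Hence
\[
p_d(x,a)\le h(x)/h(a)\le\big(1+\Phi_dG_d(0)\big)e^{-\Phi_d(a-x)} .
\]

\medskip\noindent
{\bf Step 3.} We derive the expansions. The right-hand side of \eqref{excess} is comparable to $(d-d^*)^2$ on $\cN$, and it is asymptotic to $\kappa\nu R^2(d-d^*)^2/2$ as $d\downarrow d^*$. It equals $\Lambda_d(R)-\Lambda_d(R_d)$, so (b) follows from the mean value theorem.

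Let $d\to d^*$ from either side, and put $\Delta m:=m_d-m_{d^*}$. This quantity is comparable to $d-d^*$, so $\omega_d=o(|\Delta m|)$. From \eqref{Lambda} and $e^{Rd^*}=\kappa$,
\[
\Lambda_d'(R_d)-\Lambda_+=\big(\kappa Rd^*+o(1)\big)\Delta m,\qquad \Lambda_d(-\Phi)-\rho=\big(\kappa\Phi(1-e^{-Sd^*})+o(1)\big)\Delta m .
\]
The second relation gives $\Phi_d-\Phi=-\big(\kappa\Phi(1-e^{-Sd^*})/\Lambda_-+o(1)\big)\Delta m$. Substituting into the definition of $C_d$,
\[
\log\frac{C_d}{C}=\kappa R\Big(\frac{1-e^{-Sd^*}}{S\Lambda_-}-\frac{d^*}{\Lambda_+}+o(1)\Big)\Delta m=-\Big(\frac{2\gamma\beta}{\nu}+o(1)\Big)\Delta m .
\]
As $\Delta m\sim\nu(d-d^*)$ for $d\downarrow d^*$, item (c) follows once we know that $\beta>0$.

\medskip\noindent
{\bf Step 4.} We show that $\beta>0$. Let $T:=SZ_{d^*}\in(0,Sd^*]$. Since $\Lambda_{d^*}(R)=\Lambda_{d^*}(-\Phi)$, the terms in $c_{d^*}$ can be eliminated from $\Lambda_\pm$, which gives
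\[
S\Lambda_+=\lambda\E\big[e^{RZ_{d^*}}(e^{-T}-1+T)\big],\qquad S\Lambda_-=\lambda\E\big[e^{RZ_{d^*}}(1-e^{-T}-Te^{-T})\big].
\]
For $t>0$,
\[
t(1-e^{-t}-te^{-t})-(1-e^{-t})(e^{-t}-1+t)=(1-e^{-t})^2-t^2e^{-t}>0,
\]
because $\sinh(t/2)>t/2$. The function $(1-e^{-t})/t$ is decreasing, and therefore
\[
1-e^{-T}-Te^{-T}>\frac{1-e^{-Sd^*}}{Sd^*}\,(e^{-T}-1+T).
\]
It follows that $\Lambda_->\Lambda_+(1-e^{-Sd^*})/(Sd^*)$, which is the claim.
\end{proof}

\section*{Proof of Proposition \ref{prop:key}}

We need two lemmas. Both hold for all $K\ge0$ and $0\le n\le\infty$.

\begin{lemma}\label{lem:comp}
Let $d\in[0,\infty]$ and $L>0$, and let $\varphi$ be bounded and Lipschitz on $\R$. Suppose that $\varphi\le V_n(\cdot,d)$ on $(-\infty,L]$, that $\varphi\le W_n(\cdot-K)$ on $[L,\infty)$, and that $\cL_d\varphi\ge\rho\varphi$ a.e.\ on $(L,\infty)$. Then $\varphi\le V_n(\cdot,d)$ on $\R$.
\end{lemma}

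\begin{proof}
Let $x>L$ and $\sigma:=\tau^*\wedge\inf\{t:Y_t\le L\}$. There are no injections before $\sigma$, and $V_n(\cdot,d)$ has slope $-1$ on $(-\infty,0]$. So \eqref{mart} and Dynkin's formula give
\[
V_n(x,d)=\E[e^{-\rho\sigma}V_n(Y_\sigma,d)]\ge\E[e^{-\rho\sigma}\varphi(Y_\sigma)]\ge\varphi(x).
\]
The exceptional null set is harmless. If $c_d\ne0$, then $Y$ spends no time in it. If $c_d=0$, then $\cL_d\varphi$ is continuous.
\end{proof}

\begin{lemma}\label{lem:far}
Let $\varphi_0$ be positive and locally Lipschitz on a half-line $[L_0,\infty)$. Suppose that $\varphi_0\le W_n(\cdot-K)$ there, and that $\varphi_0'/\varphi_0\to-R$ at infinity along points of differentiability. Let $\cN'\subset\cN$ be an interval with $d^*$ in its interior. Then there is $\bar x$ such that $V_n(x,d)\ge\varphi_0(x)$ for all $x\ge\bar x$ and all $d\in[0,\infty]\setminus\cN'$.
\end{lemma}

\begin{proof}
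By \eqref{excess} and $\nu>0$, there is $\zeta>0$ with $\Lambda_d(R)\ge\rho+2\zeta$ for all finite $d\notin\cN'$. Choose a finite $D>\sup\cN'$ with $R(c_\infty-c_D)\le\zeta$. Then choose $\varepsilon\in(0,R/2)$ with
\[
2\varepsilon\big(\lambda De^{RD}+\max_d|c_d|\big)\le\zeta,
\]
and $L>0$ such that $L-D\ge L_0$ and $|\varphi_0'/\varphi_0+R|\le\varepsilon$ a.e.\ on $[L-D,\infty)$. Define
\[
\varphi(x):=\varphi_0(x)e^{-\varepsilon(\bar x-x)^+}\quad(x\ge L-D),\qquad \varphi(x):=\varphi(L-D)\quad(x<L-D).
\]
This function is nonincreasing, bounded and Lipschitz. Take $\bar x\ge L$ so large that $\varphi(L-D)\le v(L)$. Then $\varphi\le v\le V_n(\cdot,d)$ on $(-\infty,L]$, for every $d$.

On $[L-D,\infty)$ we have $|\varphi'/\varphi+R|\le2\varepsilon$ a.e. Hence, for a.e.\ $x>L$ and every $d\notin\cN'$,
\[
\frac{\cL_d\varphi(x)}{\varphi(x)}\ge\lambda\E\big[e^{(R-2\varepsilon)(Z\wedge d\wedge D)}-1\big]-Rc_d-2\varepsilon|c_d|\ge\Lambda_{d\wedge D}(R)-2\zeta\ge\rho .
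\]
Lemma \ref{lem:comp} applies, and $\varphi=\varphi_0$ on $[\bar x,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
{\bf Step 1.} We show that retentions close to $d^*$ are renegotiated only at high levels. We first claim that there is $\alpha>0$ with
\begin{equation}\label{gap}
W_j(x-K)\ge e^{3\alpha}G_{d^*}(x),\qquad x\ge0,
\end{equation}
for $j=0$ in any case, and for all $j$ if $K>K_c$. The case $j=0$ is trivial. If $K>K_c$, pick $K'<K$ in the set appearing in \eqref{Kc}. The inequality there extends to negative $x$, where both sides have slope $-1$. Values are nondecreasing in the fixed cost, so
\[
W_j(x-K)\ge W^{K'}_\infty(x-K)\ge G_{d^*}(x-K+K').
\]
The ratio $G_{d^*}(x-K+K')/G_{d^*}(x)$ is continuous, exceeds $1$, and tends to $e^{R(K-K')}>1$. This proves \eqref{gap}.

By \eqref{cont} and \eqref{CL}, $e^{R_dx}G_d(x)$ converges to $e^{Rx}G_{d^*}(x)$ as $d\to d^*$, uniformly in $x\ge0$. The limit is bounded away from zero. So there is an interval $\cN'\subset\cN$ around $d^*$ on which $G_d(x)\le e^{\alpha+\omega_dx}G_{d^*}(x)$ for all $x\ge0$. Since $V_j(\cdot,d)\le G_d$, \eqref{gap} yields
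\begin{equation}\label{alower}
a_j(d)\ge2\alpha/\omega_d\in(0,\infty],\qquad d\in\cN'.
\end{equation}

\medskip\noindent
{\bf Step 2.} We localize the minimizer. In Steps 2 to 4, let $j:=n-1$. For $d\in\cN'\setminus\{d^*\}$ put $L:=\alpha/\omega_d$, which tends to infinity as $d\to d^*$. By \eqref{lower}, \eqref{alower} and \eqref{CL},
\[
V_j(x,d)\ge G_d(x)-G_d(2L)=(1+o(1))\,e^{\alpha}Ce^{-Rx}\qquad(d\to d^*),
\]
uniformly in $x\in[L-d,L]$. Consider
\[
\varphi(x):=e^{\alpha/2}Ce^{-R\max(x,\,L-d)} .
\]
After shrinking $\cN'$, we have $\varphi\le V_j(\cdot,d)$ on $[L-d,L]$, and hence on $(-\infty,L]$ by monotonicity. We also have $\varphi\le W_j(\cdot-K)$ on $[L,\infty)$, by \eqref{gap} and \eqref{CL}. Finally, $\cL_d\varphi=\Lambda_d(R)\varphi\ge\rho\varphi$ on $(L,\infty)$. Lemma \ref{lem:comp} gives
\begin{equation}\label{bad}
V_j(y,d)\ge e^{\alpha/2}Ce^{-Ry}
\end{equation}
whenever $d\in\cN'$ and $\omega_dy\ge\alpha$. By Lemma \ref{lem:far} with $\varphi_0(x)=e^{\alpha/2}Ce^{-Rx}$, inequality \eqref{bad} also holds for all $d\notin\cN'$ once $y$ is large.

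However, $W_n(y)\le G_{d^*}(y)\sim Ce^{-Ry}$. So for large $y$, the minimizer $\hat d:=\hat d_n(y)$ lies in $\cN'$ and satisfies $\omega_{\hat d}\,y<\alpha$. By Proposition \ref{prop:CL}(b) and \eqref{alower},
\begin{equation}\label{local}
\hat d\to d^*\qquad\text{and}\qquad a_j(\hat d)>2y .
\end{equation}

\medskip\noindent
{\bf Step 3.} We prove (a). Set $\chi(d,y):=\log(C_d/C)+\omega_dy$. By \eqref{lower} and \eqref{local}, $G_{\hat d}(y)-G_{\hat d}(2y)\le W_n(y)\le G_{\hat d}(y)$. So \eqref{CL} gives
\[
\log\big(e^{Ry}W_n(y)/C\big)=\chi(\hat d,y)+o(1/y).
\]
Since $W_n(y)\le G_{d^*+\beta/y}(y)$, Proposition \ref{prop:CL} yields
\[
y\chi(\hat d,y)\le y\chi(d^*+\beta/y,y)+o(1)=-\gamma\beta^2+o(1).
\]
For $d\le d^*$ close to $d^*$ we have $\chi(d,y)\ge0$. Therefore $t:=y(\hat d-d^*)$ is positive for large $y$, and
\[
\gamma(1+o(1))t^2-2\gamma\beta(1+o(1))t\le-\gamma\beta^2+o(1).
\]
Hence $t$ is bounded, and then $(t-\beta)^2\to0$. In particular $\chi(\hat d,y)\to0$, which completes the proof of (a).

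\medskip\noindent
{\bf Step 4.} We prove (b). Let $a:=a_j(\hat d)$. If $a=\infty$, then $V_j(\cdot,\hat d)=G_{\hat d}$. Otherwise, by \eqref{barrier} and \eqref{local}, the difference $G_{\hat d}-V_j(\cdot,\hat d)$ on $[0,a]$ is $p_{\hat d}(\cdot,a)$ times a constant in $[0,G_{\hat d}(2y)]$. For $x\le x'\le a$ we have $p_{\hat d}(x,a)=p_{\hat d}(x,x')p_{\hat d}(x',a)$. So $p_{\hat d}(\cdot,a)$ is $\Phi_{\hat d}$-Lipschitz by \eqref{p}.

Now $W_n\le V_j(\cdot,\hat d)$, with equality at $y$. If $W_n$ is differentiable at $y$, comparing difference quotients on both sides of $y$ gives
\[
|W_n'(y)+u_{\hat d}(y)|\le\Phi_{\hat d}\,G_{\hat d}(2y)=o(e^{-Ry}).
\]
By \eqref{CL} and (a), $u_{\hat d}(y)\sim RCe^{-Ry}$. Thus $W_n'/W_n\to-R$. Lemma \ref{lem:far}, with $\varphi_0=W_n(\cdot-K)$ and $d=\infty$, gives $U_n(x)\ge W_n(x-K)$ for large $x$. The reverse inequality always holds.

\medskip\noindent
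{\bf Step 5.} We prove (c). Let $K>K_c$ and $d\downarrow d^*$, and write $a:=a_n(d)$. By \eqref{alower}, $a\to\infty$. If $a$ is finite, then $W_n(a-K)=V_n(a,d)\le G_d(a)$. By (a) and \eqref{CL}, this implies $\liminf\omega_da\ge RK$.

Suppose that $\omega_da\ge RK+2\varepsilon$ along a sequence, for some $\varepsilon>0$. Put $x:=(RK+\varepsilon)/\omega_d$ and $x':=(RK+2\varepsilon)/\omega_d$. By \eqref{lower} and \eqref{CL},
\[
W_n(x-K)\ge V_n(x,d)\ge G_d(x)-G_d(x')=(1+o(1))\,e^{\varepsilon}Ce^{-R(x-K)} .
\]
This contradicts (a). Hence $\omega_da\to RK$.
\end{proof}

\end{document}
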